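\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill $\square$\bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}

\title{Smooth Procedures, Moving Averages, Private Monitoring, and Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that smooth calibration can be guaranteed by a procedure that is itself \emph{smooth}: the forecast is a fixed polynomial of finitely many weighted averages of the past outcomes. The procedure does not randomize and keeps no record of its own forecasts. As a consequence, forecasters who see only \emph{private} noisy samples of the outcomes, and who have no common clock, make asymptotically the same calibrated forecasts. In dimension two or more, the number of averages must grow with the accuracy. For $n$-person games we obtain a version of \emph{fictitious play}, with a polynomial of several empirical averages in place of the single empirical average, that works in every finite game, even under private monitoring: the players' beliefs merge, and they are approximate \emph{Nash equilibria} in almost all periods. With smooth best replies the same holds for the play.
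\end{abstract}

\tableofcontents

\section{Introduction}

Will two forecasters who follow the same rule say the same thing? Suppose that each of them announces every evening the chances of sun, rain, and snow, and that each keeps his own records. The records are imperfect: one forecaster misses a day now and then, the other misses most days, and both make random errors. If the rule is ``announce the frequencies so far,'' then none of this matters, because the errors average out. But this rule is not \emph{calibrated}: on the days when it puts the chance of rain near $30\%$, the proportion of rainy days may be far from $30\%$. When the weather cycles slowly enough from sun to rain to snow, an average always lags behind.

Calibrated rules look very different. Those of Foster and Vohra (1998) randomize. Foster and Hart (2018) show that if nearby forecasts are pooled, which they call \emph{smooth calibration}, then a deterministic procedure will do. However, while their score is smooth, their procedure is not. Each forecast is a fixed point of a map built from the past, and fixed points may jump when the map changes a little. The forecast then enters all later maps. There is thus no reason for two forecasters whose records differ in even one entry ever to agree again.

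This matters most in games. Smooth best replies to smoothly calibrated forecasts are close to Nash equilibrium most of the time, but only because all players hold the same forecast (Kakade and Foster 2004; Foster and Hart 2018, Section 6, Remarks (b)--(d)). To that end the players must observe exactly the same history and resolve every choice among fixed points in the same way, or else get their forecasts from a central source. Fictitious play (Brown 1951), where each player simply best-replies to an average, asks for nothing of the kind. Yet it may stay away from equilibrium forever (Shapley 1964). One may suspect that a forecast cannot have both the robustness of an average and the power of a fixed point.

We show that it can. For every accuracy there are a number $k$ and a polynomial $P$ such that the forecast
\[
c_t=P(y_t^1,\dots,y_t^k)
\]
is smoothly calibrated against every sequence of outcomes, where $y_t^1,\dots,y_t^k$ are the discounted averages of the past outcomes with discount factors $\lambda,\lambda^2,\dots,\lambda^k$. The same $P$ serves for all $\lambda$ close to $1$, and also for averages whose weights are powers of time. With the latter, an observer who sees a random fraction of the outcomes, through unbiased noise of any size, and who does not know the date, recovers the forecast with an error that tends to zero. If the players of a finite game form their beliefs in this way, each from his own observations, and best-reply to them, then the beliefs merge, and most of the time they form an approximate Nash equilibrium. The players need to share the formula $P$. They need no common observations, clock, or random device, nor even common names for the actions.

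Three difficulties have to be overcome. First, fixed points cannot be selected continuously. They can, however, be selected continuously \emph{most of the time}, by running quickly through many selections whose discontinuities lie in different places. This takes a clock. Second, a continuous function of the past cannot always tell the time: if the weather never changes, nothing moves. But then no clock is needed, since a simple average is a good forecast. And when the simple average makes persistent errors it drifts, so that it can itself serve as a clock. Third, one must pass continuously between these two regimes. Alternating between them is dangerous, because the opponent knows the schedule and may behave differently in each. We repeat the test for drift at many time scales, and show that at one of them the opponent gains almost nothing.

Section \ref{s:model} states the results. The construction is carried out in continuous time in Section \ref{s:cont}, and is turned into a polynomial of averages in Section \ref{s:avg}. Section \ref{s:nash} deals with games.

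\subsection{Literature}

\emph{Deterministic calibration} is impossible for the regular score of Dawid (1982); see Oakes (1985). For continuous scores it was obtained by Kakade and Foster (2004), Vovk, Takemura, and Shafer (2005), and Foster and Hart (2018, 2021). The closest result to ours is Theorem 1 of Foster and Hart (2018), whose procedure is stationary and has finite recall, but uses its own past forecasts and an arbitrary selection of fixed points. Averages of past outcomes are the building blocks of the procedures of Peng (2025), Fishelson, Golowich, Mohri, and Schneider (2025), and Fishelson and Mohri (2026). These randomize among the averages, and their guarantees do not cover leaked forecasts. We know of no earlier deterministic procedure in dimension two or more that is continuous in the data or that private observers can reproduce.

Versions of \emph{fictitious play} that track further statistics appear in Shamma and Arslan (2005) and Swenson, Kar, Xavier, and Leslie (2017), and noisy observations in Chapman, Williamson, and Jennings (2011); their convergence results are local or concern special classes of games. Regret testing (Foster and Young 2006; Germano and Lugosi 2007) approaches equilibrium without any observation of the opponents, in two-person and in generic games, by a random search that involves no beliefs.

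Several of our \emph{tools} are borrowed. The use of a fixed point to keep a quadratic score from growing comes from Vovk, Takemura, and Shafer (2005) and Foster and Hart (2021), whose term ``outgoing'' we adopt. Shifted grids are classical (Ostrand 1965); they are used with a shared random shift in replicable learning (Impagliazzo, Lei, Pitassi, and Sorrell 2022). Continuous clocks with rare resets come from Lindenstrauss (1999). Such clocks need not exist, even in the absence of periodic points (Shi 2021; Tsukamoto, Tsutaya, and Yoshinaga 2022), and Proposition \ref{p:passive} is our substitute for them. The approximation of a system with fading memory by a polynomial of linear filters is due to Boyd and Chua (1985).

\section{Smooth Procedures: Model and Result}\label{s:model}

We first recall the calibration scores, and then define the procedures and the observers that our theorem is about.

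\subsection{The Calibration Game}

Let $C\subset\R^m$ be nonempty, compact, and convex.\footnote{Norms are Euclidean (operator norms for matrices), a prime on a matrix denotes the transpose, and $\proj_C$ is the nearest-point projection onto $C$.} In each period $t=1,2,\dots$ there is a forecast $c_t\in C$ and then an outcome, or \emph{action}, $a_t\in C$. In the weather example $C$ is a simplex and the actions are its vertices. A (deterministic) \emph{procedure} gives $c_t$ as a function of $a_1,\dots,a_{t-1}$. Our guarantees hold for every sequence of actions, and so the opponent may well see $c_t$ before choosing $a_t$.

Let $W_L$ be the set of $L$-Lipschitz functions $w:C\to[0,1]$. An $L$-\emph{smoothing function} is a function $\Lambda$ on $C\times C$ with $\Lambda(\cdot,c)\in W_L$ and $\Lambda(c,c)=1$ for all $c$. The weak and the smooth calibration scores are
\[
S_T^w:=\Big\|\frac1T\sum_{t=1}^T w(c_t)(a_t-c_t)\Big\|,\qquad
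K_T^\Lambda:=\frac1T\sum_{t=1}^T\frac{\big\|\sum_{s=1}^T\Lambda(c_s,c_t)(a_s-c_s)\big\|}{\sum_{s=1}^T\Lambda(c_s,c_t)}.
\]
A procedure is $(\eps,L)$-\emph{weakly calibrated} if there is $T_0$ such that $S_T^w\le\eps$ for all $T\ge T_0$, all $w\in W_L$, and all action sequences. It is $(\eps,L)$-\emph{smoothly calibrated} if the same holds for $K_T^\Lambda$ and all $L$-smoothing functions. Foster and Hart (2018, Lemma 11 and Proposition 13) show that there is a constant $\gamma_C$ such that, for $L\ge1$ and any forecasts and actions,
\begin{equation}\label{eq:FH}
K_T^\Lambda\le\gamma_C\,L^{m/2}\Big(\sup_{w\in W_L}S_T^w\Big)^{1/2}.
\end{equation}
It therefore suffices to deal with the weak score.

\subsection{Averaging Procedures}

An \emph{averaging procedure} consists of a continuous map $P:C^k\to C$ and positive weights $\nu_j(s)$. It forecasts $c_t=P(y_t^1,\dots,y_t^k)$, where\footnote{An average of no terms is an arbitrary point of $C$.}
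\[
y_t^j:=\frac{\sum_{s<t}\nu_j(s)\,a_s}{\sum_{s<t}\nu_j(s)}\qquad(j=1,\dots,k).
\]
We consider \emph{discount weights} $\nu_j(s)=\lambda^{-js}$, where $0<\lambda<1$, and \emph{power weights} $\nu_j(s)=s^{j\kappa-1}$, where $\kappa\ge1$. The map $P$ is \emph{symmetric} if $P(gy^1,\dots,gy^k)=gP(y^1,\dots,y^k)$ for every permutation $g$ of the coordinates of $\R^m$ that maps $C$ onto itself.

\bigskip

\noindent\textbf{Remarks.} \emph{(a)} Power weights with $k=\kappa=1$ and $P(y)=y$ give the forecast of fictitious play.

\emph{(b)} For $C=[0,1]$ a single discounted average is calibrated. In the limit it obeys $c_{t+1}-c_t=(1-\lambda)(a_t-c_t)$. If $W$ is an antiderivative of $w\in W_L$, then
\[
w(c_t)(a_t-c_t)=\frac{W(c_{t+1})-W(c_t)}{1-\lambda}+\mathrm O(L(1-\lambda)),
\]
and the sum telescopes. This elementary argument fails in higher dimensions, where vector fields need not be gradients.

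\subsection{Private Monitoring}

A \emph{private observer} does not see the actions. In period $t$ he either gets nothing ($o_t=0$) or gets a signal $\tilde a_t\in\R^m$ ($o_t=1$). The signals are bounded by some constant, and for some $p>0$
\begin{equation}\label{eq:obs}
\mathbb E[o_t\mid\mathcal F_t]=p\qquad\text{and}\qquad\mathbb E[o_t\tilde a_t\mid\mathcal F_t]=p\,a_t ,
\end{equation}
where $\mathcal F_t$ contains $a_t$ and everything that happened before it. The actions may thus depend on earlier signals. For example, suppose that $C$ is a simplex with center $c^*$, and that the observer is shown the true vertex with a known probability $\alpha>0$ and a uniformly random vertex otherwise. If he is shown $e$, then $(e-(1-\alpha)c^*)/\alpha$ is a signal as in (\ref{eq:obs}).

The observer knows neither $p$ nor the date. He numbers his signals $1,2,\dots$ in order of arrival and averages them as if they were the actions of periods $1,2,\dots$. He then projects the $k$ averages onto $C$ and applies $P$. We write $\tilde c_t$ for the forecast that he holds at the start of period $t$.

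\subsection{Result}

\begin{theorem}\label{th:main}
For every $\eps>0$ and $L<\infty$ there are an integer $k$, a symmetric polynomial map $P:C^k\to C$, and numbers $\lambda_0<1$ and $\kappa_0\ge1$, such that the averaging procedure given by $P$ is $(\eps,L)$-weakly and $(\eps,L)$-smoothly calibrated
\begin{itemize}
\item with discount weights, for every $\lambda\in[\lambda_0,1)$; and
\item with power weights, for every $\kappa\ge\kappa_0$.
\end{itemize}
Moreover, with power weights every private observer has $\|\tilde c_t-c_t\|\to0$ almost surely.
\end{theorem}

Thus all observers agree in the limit. Almost surely their forecasts are also calibrated with respect to the true actions, which they may never see.

The number of averages cannot be fixed in advance, except in dimension one.

\begin{theorem}\label{th:lower}
Let $C$ have dimension at least $2$. For every $k$ there is $\eps>0$ such that no continuous $P:C^k\to C$ is $(\eps,1)$-weakly calibrated with discount weights for all $\lambda$ close to $1$.
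\end{theorem}

The heart of Theorem \ref{th:main} is its continuous-time version, Theorem \ref{th:cont}, where the forecast may be any continuous function of the whole past. Theorem \ref{th:lower} is not used elsewhere, and is proved in the Appendix.

\section{Calibration in Continuous Time}\label{s:cont}

In this section and the next we rescale $C$ so that $\|c\|\le1/2$ for all $c\in C$ (this only changes $\eps$ and $L$). We fix a point $c^*$ in the relative interior of $C$.

A \emph{path} is a measurable function $a:\R\to C$, and a \emph{past} is a measurable function from $(-\infty,0]$ to $C$; functions that agree almost everywhere are identified. We give the set $\mathcal A$ of pasts the weak$^*$ topology, in which convergence means convergence of the integrals over all bounded intervals. Since $C$ is compact and convex, $\mathcal A$ is compact and metrizable. A \emph{filter} $x$ assigns to each path $a$ the function
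\[
x(t)=\xi(a(t+\cdot)),
\]
where $\xi$ is a fixed continuous map from $\mathcal A$ to a Euclidean space. Filters are thus bounded and stationary, they depend only on the past, and they are jointly continuous in $(a,t)$. A continuous function of filters is a filter.

For a function $h(t)$ that depends on the path, we write $h\preceq\eps$ if there is a constant $B_0$ such that
\[
\Big\|\int_I h(t)\,dt\Big\|\le\eps|I|+B_0\qquad\text{for every path and every bounded interval }I.
\]
Such bounds may be added.

Let $F$ be a $1$-Lipschitz map from $C$ to the $d\times m$ matrices of norm at most $1$. Its rows are the tests to be passed, and the vector of errors is
\[
E(c,a):=F(c)(a-c)\in\R^d .
\]
Note that $\|E\|\le1$, and that $E$ is $2$-Lipschitz in $c$ and affine in $a$.

\begin{theorem}\label{th:cont}
For every such $F$ and every $\eps>0$ there is a filter $c$ with values in $C$ such that $E(c,a)\preceq\eps$.
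\end{theorem}

The proof has four parts.

\begin{description}
\item \emph{(i) Outgoing loops} (Section \ref{sus:loop}). We replace the choice of a fixed point by a loop of forecasts that depends continuously on the accumulated errors.

\item \emph{(ii) Active forecasts} (Section \ref{sus:active}). Running around these loops yields calibration on any set of times that is interrupted often enough.

\item \emph{(iii) Passive forecasts} (Section \ref{sus:passive}). We find such a set of times, outside of which a plain moving average is calibrated.

\item \emph{(iv) Conclusion} (Section \ref{sus:concl}). The two forecasts are combined.
\end{description}

Our filters will be defined by differential equations, through the following lemma, which is proved in the Appendix.

\begin{lemma}\label{l:ode}
Let $x$ be a filter, and let $\Phi(z,x,a)$ be locally Lipschitz, and affine in $a$. Fix $z^0$, and let $z_s$ be the solution of $\dot z=\Phi(z,x(t),a(t))$ with $z_s(s)=z^0$. Assume that there are constants $B_1,\beta>0$ such that, for every path and all $s'\le s\le t$,
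\[
\|z_s(t)\|\le B_1\qquad\text{and}\qquad\|z_s(t)-z_{s'}(t)\|\le B_1e^{-\beta(t-s)}.
\]
Then $z:=\lim_{s\to-\infty}z_s$ is a filter, and it solves the equation.
\end{lemma}

\subsection{Outgoing Loops}\label{sus:loop}

Suppose that the errors accumulated so far are $\phi\in\R^d$. A forecast $c$ is \emph{outgoing} for $\phi$ if $\phi\cdot E(c,a)\le0$ for all $a\in C$, so that $\|\phi\|$ cannot grow, whatever the action.

\begin{lemma}\label{l:loop}
For every $R,\eta>0$ there is a Lipschitz map $\sigma:\R^d\times\R\to C$, of period $1$ in its second argument, such that the nonnegative function $\psi(\phi,\vartheta):=\max_{a\in C}\phi\cdot E(\sigma(\phi,\vartheta),a)$ satisfies
\[
\int_0^1\psi(\phi,\vartheta)\,d\vartheta\le\eta\qquad\text{whenever }\|\phi\|\le R .
\]
\end{lemma}

\begin{proof}
For each $z\in\mathbb Z^d$, Brouwer's theorem gives a fixed point $s(z)$ of $c\mapsto\proj_C(c+F(c)'z)$. By the characterization of the projection, $z\cdot E(s(z),a)\le0$ for all $a\in C$.

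Put $h:=\eta/(2\sqrt d)$, and define $Z(\phi,\vartheta)\in\mathbb Z^d$ by
\[
Z_l(\phi,\vartheta):=\lfloor\phi_l/h+\{\vartheta\}\rfloor ,
\]
where $\{\vartheta\}$ is the fractional part. Then $\|\phi-hZ\|\le\eta/2$, and so $\phi\cdot E(s(Z),a)\le\eta/2$ for all $a$. Take $\gamma\in(0,1)$ with $(d+1)\gamma R\le\eta/2$, and let
\[
\sigma(\phi,\vartheta):=\frac1\gamma\int_0^\gamma s(Z(\phi,\vartheta+u))\,du .
\]
The function $Z(\phi,\cdot)$ is piecewise constant, with at most $d+1$ jumps per period. Hence $\sigma(\phi,\vartheta)=s(Z(\phi,\vartheta))$, and $\psi\le\eta/2$, except on a set of $\vartheta\in[0,1]$ of measure at most $(d+1)\gamma$. On that set $\psi\le R$. This gives the inequality.

The map $\sigma$ is $(1/\gamma)$-Lipschitz in $\vartheta$. Since $\lfloor x+u\rfloor$ is nondecreasing in $x$ and $\int_0^1\lfloor x+u\rfloor\,du=x$, the functions $Z(\phi,\cdot)$ and $Z(\hat\phi,\cdot)$ differ on a set of measure at most $\sum_l|\phi_l-\hat\phi_l|/h$ per period. So $\sigma$ is Lipschitz in $\phi$ as well.
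\end{proof}

\subsection{Active Forecasts}\label{sus:active}

Call a filter $\omega$ with values in $[0,1]$ \emph{intermittent} if there is $B\ge1$ such that, for every path, $\omega$ is $B$-Lipschitz in $t$ and vanishes somewhere in every closed interval of length $B$. The interruptions serve two purposes: they start a clock, and they let the forecaster forget.

\begin{proposition}\label{p:active}
For every intermittent filter $\omega$ and every $\eps\in(0,1)$ there is a filter $b$ with values in $C$ such that $\omega E(b,a)\preceq4\eps$.
\end{proposition}

\begin{proof}
\emph{(i) Pauses and a clock.} Write $[\cdot]_0^1$ for truncation to $[0,1]$, and put
\[
r:=[2-\omega/\eps]_0^1,\qquad \rho:=[\omega/\eps-2]_0^1,\qquad\hat\omega:=[\omega-3\eps]_0^1,\qquad\tau_0:=\eps/B .
\]
Thus $\rho r=0$ and $\rho\hat\omega=\hat\omega$. A \emph{pause} is an interval of length $\tau_0$ on which $\omega\le\eps$; during a pause $r=1$ and $\hat\omega=0$. A pause begins at each zero of $\omega$, and so every closed interval of length $2B$ contains one. Therefore $\int_s^tr\ge\tau_0\lfloor(t-s)/(2B)\rfloor$, and by Lemma \ref{l:ode} the linear equation
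\[
\dot\theta=1-r\theta
\]
defines a filter $\theta$. This is our clock. It runs at unit speed whenever $r=0$.

\emph{(ii) The forecast.} Put $\zeta:=\eps^2/B$, and take $\sigma$ and $\psi$ from Lemma \ref{l:loop} for $R=4B$ and $\eta=\zeta^2/(24B)$. Let $\ell$ be a Lipschitz constant of $\sigma$. Choose $\tau\in(0,\tau_0]$ so that $|\psi(\phi,\vartheta)-\psi(\hat\phi,\vartheta)|\le\eta$ whenever $\|\phi\|,\|\hat\phi\|\le4B$ and $\|\phi-\hat\phi\|\le\tau$. Choose $\Gamma$ so large that $\mu:=e^{-\Gamma\tau_0}$ satisfies $\mu e^{4B\ell}\le1/2$ and $(4B\mu)^2\le\zeta^2/2$. Consider
\begin{equation}\label{eq:phi}
\dot\phi=\hat\omega\,E(b,a)-\Gamma r\phi,\qquad\text{where }b:=\sigma(\phi,\theta/\tau).
\end{equation}

Along any solution $\|\phi\|$ grows at rate at most $1$, and it is multiplied by $\mu\le1/2$ across each pause. So a solution that starts at $0$ has norm at most $2B$ during the first $2B$ units of time, and afterwards at most $2B$ plus half of its earlier maximum. Hence $\|\phi\|\le4B$ always. The distance $\Delta$ between two solutions satisfies $\dot\Delta\le(2\ell-\Gamma r)\Delta$, and so over every interval of length $2B$ it is multiplied by at most $\mu e^{4B\ell}\le1/2$. By Lemma \ref{l:ode}, (\ref{eq:phi}) defines filters $\phi$ and $b$.

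\emph{(iii) The accumulated error is small.} By (\ref{eq:phi}),
\[
\frac d{dt}\|\phi\|^2\le2\hat\omega\,\psi(\phi,\theta/\tau).
\]
We claim that the integral of the right-hand side over any interval of length $\tau$ is at most $4\eta\tau$. This is clear if $\hat\omega$ vanishes on the interval. If it does not, then $\omega\ge2\eps$, and so $r=0$, on all of it. Then $\theta/\tau$ runs through one period at constant speed, while $\phi$ moves by at most $\tau$. The claim follows from Lemma \ref{l:loop} and the choice of $\tau$.

Given $t$, take a pause in $[t-2B,t]$. At its end $\|\phi\|\le4B\mu$. Cover the time from there to $t$ by intervals of length $\tau$, of total length at most $3B$. This gives
\[
\|\phi(t)\|^2\le(4B\mu)^2+12B\eta\le\zeta^2 .
\]

\emph{(iv) Calibration.} Multiplying (\ref{eq:phi}) by $\rho$ gives $\hat\omega E(b,a)=\rho\dot\phi$. Since $|\dot\rho|\le B/\eps$, integration by parts yields
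\[
\Big\|\int_I\hat\omega E(b,a)\Big\|\le2\zeta+(B/\eps)\,\zeta\,|I|=2\zeta+\eps|I| .
\]
Finally, $0\le\omega-\hat\omega\le3\eps$.
\end{proof}

\subsection{Passive Forecasts}\label{sus:passive}

If there were an intermittent filter that equals $1$ most of the time, we would be done. There is none: on a constant path every filter is constant, and so every intermittent filter vanishes. The next proposition takes care of the remaining times.

\begin{proposition}\label{p:passive}
For every $\eps>0$ there are filters $\pi,\omega\ge0$ with $\pi+\omega\le1$, and a filter $f$ with values in $C$, such that
\begin{description}
\item[(P1)] $\pi(1-\pi)\preceq\eps$ and $1-\pi-\omega\preceq\eps$;
\item[(P2)] $\omega$ is intermittent;
\item[(P3)] $\pi E(f,a)\preceq\eps$.
\end{description}
\end{proposition}

By (P1), nearly every time is either ``passive'' ($\pi\approx1$) or ``active'' ($\omega\approx1$). The proof uses a standard averaging estimate, which says that any quantity whose speed is nonzero and changes slowly can be used as a clock.

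\begin{lemma}\label{l:avg}
Let $J(v,\vartheta)\ge0$ be a smooth function on $\R^2$ that has period $1$ in $\vartheta$, vanishes for all $v$ near $0$, and satisfies $\int_0^1J(v,\vartheta)\,d\vartheta\le\gamma$ for all $v$, where $\gamma>0$. There is $\tau_1>0$, depending only on $J$ and $\gamma$, with the following property. If $0<\tau\le\tau_1$ and $N>0$, and $v,\theta$ are real filters with $\dot\theta=v$, $|v|\le1$, and $|\dot v|\le2/N$, then $J(v,\theta/(\tau N))\preceq2\gamma$.
\end{lemma}

\begin{proof}
Let $\bar J(v)$ be the mean of $J(v,\cdot)$, and put $\tilde J(v,\vartheta):=v^{-1}\int_0^\vartheta(J(v,u)-\bar J(v))\,du$, with $\tilde J=0$ near $v=0$. This function is smooth and periodic in $\vartheta$. At $(v,\theta/(\tau N))$ we have
\[
\frac d{dt}\big(\tau N\tilde J\big)=J-\bar J+\tau N\dot v\,\partial_v\tilde J .
\]
Hence $\int_IJ\le(\gamma+2\tau\max|\partial_v\tilde J|)\,|I|+2\tau N\max|\tilde J|$, where the maxima are over $|v|\le1$ and all $\vartheta$.
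\end{proof}

The filter $\pi$ will be a product of ``gates,'' arranged in levels with increasing time scales. Level $q$ looks at the times that the lower levels have left passive. It compares a short-run and a long-run average of the actions at those times, and closes if they differ. In that case the long-run average is moving, which supplies a clock. The levels together remove at most all of the time, and so some level removes very little. At that level the short-run average is nearly constant. The higher levels change too slowly to spoil this.

\bigskip

\begin{proof}[Proof of Proposition \ref{p:passive}]
\emph{(i) Gates and pulses.} Let $\delta\in(0,1)$ be small (it is specified at the end), and put $Q:=\lceil1/\delta\rceil$ and $\gamma:=\delta/(Q(m+1))$. Take smooth functions $G,J:\R^2\to[0,1]$, of period $1$ in $\vartheta$, such that:
\begin{itemize}
\item $G=1$ for $|v|\le\delta$; $G=0$ for $|v|\ge2\delta$; and $\int_0^1G(1-G)\,d\vartheta\le\gamma$ for all $v$.
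\item $J=0$ for $|v|\le\delta/4$; $J=1$ when $|v|\ge\delta/2$ and $\vartheta\in\mathbb Z$; and $\int_0^1J\,d\vartheta\le\gamma$ for all $v$.
\end{itemize}
For $J$, multiply a cutoff in $v$ by a narrow periodic bump. For $G$, apply a steep enough smooth step function to $\frac32\delta+\frac14\delta\sin(2\pi\vartheta)-|v|$; for each $v$, the transition then occupies a uniformly small set of $\vartheta$. Fix $\tau\le\delta^2/8$ small enough for Lemma \ref{l:avg} to apply to both $G(1-G)$ and $J$.

\emph{(ii) The levels.} Let $M>1$ be large (see (\ref{eq:M})), and put $H:=M^{Q+3}$. Start with $\pi_0:=1$. For $q=1,\dots,Q$, define filters $u_q,U_q,v_q$ in $\R^{m+1}$, with coordinates $l=0,\dots,m$, by
\begin{equation}\label{eq:levels}
M^q\,\dot u_q=\pi_{q-1}\cdot(1,a)-u_q,\qquad H\,\dot U_q=u_q-U_q=:v_q ,
\end{equation}
and put
\[
G_{q,l}:=G\Big(v_{q,l},\frac{HU_{q,l}}{\tau M^q}\Big),\quad
J_{q,l}:=J\Big(v_{q,l},\frac{HU_{q,l}}{\tau M^q}\Big),\quad
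\pi_q:=\pi_{q-1}\prod_{l=0}^mG_{q,l}.
\]
Finally, let
\[
\pi:=\pi_Q,\qquad\omega:=(1-\pi)\prod_{q,l}(1-J_{q,l}),
\]
and define $f$ by
\begin{equation}\label{eq:f}
M^{Q+1}\dot f=\pi\,(a-f)+\delta\,(c^*-f).
\end{equation}
The equations (\ref{eq:levels}) and (\ref{eq:f}) are linear and contracting, and so Lemma \ref{l:ode} applies. Their solutions are weighted averages. Thus $f\in C$, while $u_q$ and $U_q$ lie in the compact convex set $\{\alpha\cdot(1,c):0\le\alpha\le1,\ c\in C\}$.

Two points of this set differ by at most $1$ in each coordinate. Hence $|v_{q,l}|\le1$ and $|\dot v_{q,l}|\le2/M^q$, and the second argument of $G_{q,l}$ and $J_{q,l}$ has derivative $v_{q,l}/(\tau M^q)$. Therefore
\begin{equation}\label{eq:slow}
|\dot G_{q,l}|,\ |\dot J_{q,l}|\le D/M^q
\end{equation}
for a constant $D$ that does \emph{not} depend on $M$. We may thus choose
\begin{equation}\label{eq:M}
M\ge\big(Q(m+1)D+4\big)/\delta .
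\end{equation}

\emph{(iii) Properties (P1) and (P2).} Lemma \ref{l:avg}, with $\theta=HU_{q,l}$ and $N=M^q$, gives
\[
\pi(1-\pi)\le\sum_{q,l}G_{q,l}(1-G_{q,l})\preceq2\delta,\qquad
0\le1-\pi-\omega\le\sum_{q,l}J_{q,l}\preceq2\delta .
\]
By (\ref{eq:slow}), $\omega$ is Lipschitz in $t$, uniformly over paths. If $\omega(t)>0$, then $\pi(t)<1$, and so $|v_{q,l}(t)|>\delta$ for some $q,l$. On $[t,t+\delta M^q/4]$ this $v_{q,l}$ keeps its sign and satisfies $|v_{q,l}|\ge\delta/2$. The second argument of $J_{q,l}$ therefore moves by at least $\delta^2/(8\tau)\ge1$, and passes through an integer. At that moment $J_{q,l}=1$ and $\omega=0$. Hence $\omega$ vanishes somewhere in every closed interval of length $M^Q$.

\emph{(iv) A level that removes little.} Fix a path and an interval $I$ of length $M^{Q+2}$, and let $\langle\cdot\rangle$ denote the average over $I$. The functions $\pi_{q-1}-\pi_q$ are nonnegative and add up to at most $1$. So there is a $q$, fixed from now on, for which $\Delta:=\pi_{q-1}-\pi_q$ has $\langle\Delta\rangle\le\delta$. Write the value of $U_q$ at the start of $I$ as $\alpha\cdot(1,\bar c)$ with $\bar c\in C$, and put
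\[
e:=\pi_{q-1}\,(a-\bar c),\qquad\bar e:=(u_{q,1},\dots,u_{q,m})-u_{q,0}\,\bar c .
\]
Both have norm at most $1$, and by (\ref{eq:levels})
\begin{equation}\label{eq:ebar}
e=\bar e+M^q\,\dot{\bar e}.
\end{equation}

During $I$ each coordinate of $U_q$ moves by at most $|I|/H=1/M\le\delta$. At a time in $I$ when $\pi_q>0$ we have $|v_{q,l}|<2\delta$ for all $l$. Then $u_q$ is within $3\delta$ of $\alpha\cdot(1,\bar c)$ in each coordinate, and so $\|\bar e\|\le5m\delta$. At a time when $\pi_q=0$ we have $\|e\|\le\pi_{q-1}=\Delta$. In either case $\bar e\cdot e\le5m\delta+\Delta$. Take the scalar product of (\ref{eq:ebar}) with $\bar e$ and average over $I$, to get
\begin{equation}\label{eq:flat}
\langle\|\bar e\|^2\rangle\le\langle\bar e\cdot e\rangle+\frac{M^q}{2|I|}\le7m\delta .
\end{equation}

\emph{(v) The higher levels do no harm.} We claim that every Lipschitz $h:I\to\R^m$ with $\|h\|\le1$ and $\|\dot h\|\le2/M^{Q+1}$ satisfies
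\begin{equation}\label{eq:test}
\big|\langle\pi\,h\cdot(a-\bar c)\rangle\big|\le\delta_1:=\sqrt{7m\delta}+2\delta .
\end{equation}
Let $\chi$ be the product of all the gates of the levels above $q$ (so $\chi=1$ if $q=Q$). Then $\pi=\chi\,(\pi_{q-1}-\Delta)$, and by (\ref{eq:ebar})
\[
\pi\,h\cdot(a-\bar c)=\chi h\cdot\bar e+M^q\,\chi h\cdot\dot{\bar e}-\Delta\,\chi h\cdot(a-\bar c).
\]
In absolute value, the first term has average at most $\sqrt{7m\delta}$ by (\ref{eq:flat}), and the third at most $\delta$. By (\ref{eq:slow}), the derivative of $\chi h$ has norm at most $(Q(m+1)D+2)/M^{q+1}$. Integration by parts and (\ref{eq:M}) then bound the average of the second term by
\[
\frac{2M^q}{|I|}+\frac{Q(m+1)D+2}{M}\le\delta .
\]
This proves (\ref{eq:test}).

\emph{(vi) Property (P3).} Taking $h$ constant in (\ref{eq:test}) gives $\|\langle\pi(a-\bar c)\rangle\|\le\delta_1$. So the constant forecast $\bar c$, which we chose in hindsight, is right on average at the passive times. It remains to see that $f$ finds it. By (\ref{eq:f}),
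\[
\frac{M^{Q+1}}2\frac d{dt}\|f-\bar c\|^2=\pi(f-\bar c)\cdot(a-\bar c)-\pi\|f-\bar c\|^2+\delta(f-\bar c)\cdot(c^*-f).
\]
Average over $I$ and use (\ref{eq:test}) with $h=f-\bar c$. This gives $\langle\pi\|f-\bar c\|^2\rangle\le\delta_1+2\delta$, and so
\[
\|\langle\pi E(f,a)\rangle\|\le\|F(\bar c)\langle\pi(a-\bar c)\rangle\|+2\langle\pi\|f-\bar c\|\rangle\le\delta_1+2\sqrt{\delta_1+2\delta}=:\delta_2 .
\]
Every bounded interval splits into intervals of length $M^{Q+2}$ and a shorter remainder, and hence $\pi E(f,a)\preceq\delta_2$. It remains to take $\delta$ so small that $\delta_2\le\eps$, which also gives $2\delta\le\eps$.
\end{proof}

\subsection{Conclusion}\label{sus:concl}

\begin{proof}[Proof of Theorem \ref{th:cont}]
Let $\eps<1$. Take $\pi,\omega,f$ from Proposition \ref{p:passive}, take $b$ from Proposition \ref{p:active} for this $\omega$, and put
\[
c:=\pi f+(1-\pi)b .
\]
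Then $\|c-f\|\le1-\pi$ and $\|c-b\|\le\pi$. Since $E$ is $2$-Lipschitz in the forecast,
\[
\|E(c,a)-\pi E(f,a)-\omega E(b,a)\|\le4\pi(1-\pi)+(1-\pi-\omega)\preceq5\eps .
\]
Therefore $E(c,a)\preceq10\eps$. Now replace $\eps$ with $\eps/10$.
\end{proof}

\section{Moving Averages}\label{s:avg}

The filter that we have built has many internal variables. Because it is a continuous function of the past, they can all be discarded. For $j\ge1$ put
\[
Y^j(t):=\int_0^\infty je^{-js}\,a(t-s)\,ds,\qquad\text{so that}\qquad\dot Y^j=j\,(a-Y^j).
\]
We will use repeatedly that $c\mapsto w(c)(a-c)$ is $(L+1)$-Lipschitz when $w\in W_L$.

\begin{proposition}\label{p:poly}
For every $\eps\in(0,1)$ and $L<\infty$ there are $k$, a symmetric polynomial map $P:C^k\to C$, and a constant $B_0$, such that $c:=P(Y^1,\dots,Y^k)$ satisfies
\begin{equation}\label{eq:poly}
\Big\|\int_Iw(c)(a-c)\Big\|\le\eps|I|+B_0
\end{equation}
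for every path, every bounded interval $I$, and every $w\in W_L$.
\end{proposition}

\begin{proof}
\emph{(i) Finitely many tests.} By the Arzel\`a--Ascoli theorem there is a finite $W\subset W_L$ that is $(\eps/3)$-dense in the supremum norm. Let $F(c)$ consist of the blocks $\beta w(c)\,\mathrm{Id}_m$, for $w\in W$, stacked one above the other, where $\beta>0$ is small enough for $F$ to be as in Section \ref{s:cont}. Theorem \ref{th:cont}, with accuracy $\beta\eps/3$, gives a filter $\hat c$ that satisfies (\ref{eq:poly}) for all $w\in W_L$, with $2\eps/3$ in place of $\eps$. It suffices to approximate $\hat c$ uniformly within $3\eta$, where $\eta:=\eps/(9(L+1))$.

\emph{(ii) A polynomial.} The substitution $x=e^{-s}$ gives $Y^j(0)=j\int_0^1x^{j-1}a(\log x)\,dx$. A bounded function on $[0,1]$ is determined by its moments, and so the coordinates of $Y^1(0),Y^2(0),\dots$ are continuous functions that separate the points of $\mathcal A$. By the Stone--Weierstrass theorem there are $k$ and a polynomial map $P_0$ with $\|P_0(Y^1,\dots,Y^k)-\hat c\|\le\eta$ always. The continuous map $P_1:=(1-\eta)\,\proj_C\circ P_0+\eta c^*$ achieves $2\eta$, and it takes $C^k$ into a compact subset of the relative interior of $C$. Let $P$ be a polynomial map into the affine hull of $C$ that is uniformly close enough to $P_1$ on $C^k$. Then $P$ maps $C^k$ into $C$ and achieves $3\eta$.

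\emph{(iii) Symmetry.} Let $\mathcal G$ be the group of coordinate permutations that preserve $C$. We may take $c^*$ to be fixed by $\mathcal G$, and $W$ to be closed under $w\mapsto w\circ g^{-1}$. Then $\mathcal G$ also permutes the coordinates of $\R^d$, and $F(gc)g=gF(c)$.

In Lemma \ref{l:loop}, the points of $C$ that are fixed by the stabilizer of $z$ form a nonempty compact convex set, which $c\mapsto\proj_C(c+F(c)'z)$ maps into itself. Choose $s(z)$ in this set for one $z$ in each orbit, and put $s(gz):=gs(z)$. Every other step of Section \ref{s:cont} treats the permuted coordinates alike. So replacing the path $a$ with $ga$ leaves $\pi$ and $\omega$ unchanged, and replaces $f,b,\hat c$ with $gf,gb,g\hat c$. Hence each map $y\mapsto g^{-1}P(gy^1,\dots,gy^k)$ approximates $\hat c$ as well as $P$ does. So does their average over $\mathcal G$, which is symmetric.
\end{proof}

We now return to discrete time. The two kinds of weights correspond to two ways of laying the periods along the time axis. In both, the path equals $c^*$ before period $1$, and $c(\cdot)$ denotes the filter of Proposition \ref{p:poly}.

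\bigskip

\begin{proof}[Proof of Theorem \ref{th:main}]
We may assume that $\eps<1\le L$. Take $P$ and $B_0$ from Proposition \ref{p:poly}. By (\ref{eq:FH}), and since $\eps$ is arbitrary, it suffices to obtain $(3\eps,L)$-weak calibration.

\emph{(i) Discount weights.} Put $\eta:=-\log\lambda$, and let the path equal $a_t$ on $I_t:=[\eta t,\eta(t+1))$. Then
\[
Y^j(\eta t)=(1-\lambda^{j(t-1)})\,y_t^j+\lambda^{j(t-1)}c^*,
\]
and $Y^j$ moves by at most $j\eta$ during $I_t$. Since $P$ is Lipschitz on $C^k$, for every $\lambda$ close enough to $1$ there is $t_0$, independent of the actions, such that $\|c(\cdot)-c_t\|\le\eps/(L+1)$ on $I_t$ for all $t>t_0$. Applying (\ref{eq:poly}) to $I_1\cup\dots\cup I_T$ gives
\[
S_T^w\le2\eps+(B_0/\eta+2t_0)/T .
\]

\emph{(ii) Power weights.} Let the path equal $a_t$ on $I_t:=[\kappa\log t,\kappa\log(t+1))$. Then
\[
Y^j(\kappa\log t)=t^{-j\kappa}\Big(c^*+\sum_{s<t}\big((s+1)^{j\kappa}-s^{j\kappa}\big)a_s\Big).
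\]
The ratio of $(s+1)^{j\kappa}-s^{j\kappa}$ to $j\kappa s^{j\kappa-1}$ tends to $1$, the sum of the weights diverges, and $|I_t|\to0$. Hence $\sup_{I_t}\|c(\cdot)-c_t\|\to0$, uniformly in the actions.

Write $e:=w(c)(a-c)$, and let $\mathcal E(x)$ be the integral of $e$ from $\kappa\log x$ to $\kappa\log T$. By (\ref{eq:poly}), $\|\mathcal E(x)\|\le\eps\kappa\log(T/x)+B_0$ for $1\le x\le T$. Integration by parts gives
\[
\Big\|\int_1^Te(\kappa\log x)\,dx\Big\|=\frac1\kappa\Big\|\mathcal E(1)+\int_1^T\mathcal E(x)\,dx\Big\|\le\Big(\eps+\frac{B_0}\kappa\Big)T .
\]
Thus $S_T^w\le\eps+B_0/\kappa+\mathrm o(1)$, uniformly in $w$ and the actions. Take $\kappa_0:=\max\{1,B_0/\eps\}$.

\emph{(iii) Private observers.} By (\ref{eq:obs}), $\xi_s:=(o_s-p,\ o_s\tilde a_s-pa_s)$ is a bounded martingale difference sequence. By Azuma's inequality and the Borel--Cantelli lemma, almost surely $\max_{u\le t}\|\sum_{s\le u}\xi_s\|\le t^{2/3}$ for all large $t$. For these $t$, summation by parts gives
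\begin{equation}\label{eq:azuma}
\Big\|\sum_{s<t}s^r\xi_s\Big\|\le2\,t^{r+2/3}\qquad\text{for all }r\ge0 .
\end{equation}
A signal that arrives in period $s$ gets the number $n_s:=o_1+\dots+o_s=ps\,(1+\mathrm o(1))$. With $r:=j\kappa-1$, it follows that
\[
\sum_{s<t}o_s\,n_s^r\cdot(1,\tilde a_s)=p^{r+1}\sum_{s<t}s^r\cdot(1,a_s)+\mathrm o(t^{r+1}).
\]
Divide by the first coordinate, which is of order $t^{r+1}$. The unknown factor $p^{r+1}$ cancels, and the observer's $j$-th average equals $y_t^j+\mathrm o(1)$. Since $\proj_C$ and $P$ are uniformly continuous, $\|\tilde c_t-c_t\|\to0$.
\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} With discount weights, dropping all but the last $R$ actions changes each average by at most $\lambda^R$. For large $R$ we thus get a stationary procedure whose forecast is a polynomial in the last $R$ actions.

\emph{(b)} Discount weights also tolerate noise. If $p=1$, the error in each of the observer's averages is a weighted average of bounded martingale differences. Its mean square is therefore $\mathrm O(1-\lambda)$ for large $t$, whenever he started. As $P$ does not depend on $\lambda$, his expected distance from $c_t$ is as small as we like for $\lambda$ close to $1$.

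\bigskip

If the date is known, one procedure serves for all $\eps$ and $L$.

\begin{corollary}\label{c:exact}
There is a procedure with $\sup_{w\in W_L}S_T^w\to0$ for every $L$, uniformly in the actions, such that every private observer who knows the date can compute forecasts with $\|\tilde c_t-c_t\|\to0$ almost surely.
\end{corollary}

\begin{proof}
For $q=1,2,\dots$ let $(k_q,P_q,\kappa_q)$ be a $(1/q,1)$-weakly calibrated procedure with power weights. Choose $T_q\ge2T_{q-1}$ so large that its guarantee holds from $T_q$ on, that $k_q\kappa_q\le\log T_q$, and that $P_q$ is $T_q^{1/5}$-Lipschitz for the norm $\max_j\|y^j\|$. Use procedure $q$, with the averages taken over the whole past, in the block $T_q<t\le T_{q+1}$.

The procedures do not use past forecasts, and so switching does not affect them. Thus for $w\in W_1$ and $T_q<T\le T_{q+1}$,
\begin{equation}\label{eq:block}
\Big\|\sum_{T_q<t\le T}w(c_t)(a_t-c_t)\Big\|\le2T/q .
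\end{equation}
Since the $T_q$ grow at least geometrically, the total up to time $T$ is $\mathrm o(T)$. For $L>1$, use $w/L\in W_1$.

Let the observer give a signal from period $s$ the weight $s^{j\kappa_q-1}$. For large $t$ we have $\sum_{s<t}s^r\ge t^{r+1}/(2\log t)$ whenever $1\le r+1\le\log t$. So by (\ref{eq:azuma}) all the averages that he uses at time $t$ are correct within $\mathrm O(t^{-1/3}\log t)$, and his forecast within $\mathrm O(t^{1/5-1/3}\log t)$.
\end{proof}

\section{Fictitious Play and Nash Equilibrium}\label{s:nash}

We now let the players of a game form their beliefs by an averaging procedure.

There are $n$ players. Player $i$ has a finite set of actions $A^i$, which we view as the vertices of his simplex of mixed actions $X^i$. Put $m:=\sum_i|A^i|$ and $C=X:=\prod_iX^i\subset\R^m$. The payoff functions $u^i$ take values in $[0,1]$ and are extended multilinearly to $X$. A mixed action is an $\eps$-\emph{best reply} of $i$ to $x\in X$ if, against $x^{-i}$, it yields within $\eps$ of the highest possible payoff. Let $\NE(\eps)$ be the set of $x\in X$ such that each $x^i$ is an $\eps$-best reply to $x$.

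\emph{Calibrated fictitious play} consists of the following.

\begin{enumerate}
\item[(D1)] An averaging procedure on $X$ with power weights, which does not depend on the payoffs.

\item[(D2)] Each player $i$ is a private observer of the realized action combinations $a_t$, with his own signals and his own rate $p^i>0$. His forecast $\tilde c_t(i)\in X$ is his \emph{belief}.

\item[(D3)] Each player $i$ chooses an $\eps_g$-best reply $x_t^i$ to $\tilde c_t(i)$, and draws $a_t^i$ from it independently of the others.
\end{enumerate}

Exact pure best replies, with ties broken in any way, are allowed in (D3). We call the dynamic $L_g$-\emph{smooth} if $x_t^i=g^i(\tilde c_t(i))$ for $L_g$-Lipschitz maps $g^i:X\to X^i$. An example is the logit reply, which plays $a^i$ with probability proportional to $\exp(\beta u^i(a^i,c^{-i}))$. It is a $((\log m)/\beta)$-best reply to $c$, and its Lipschitz constant is $\mathrm O(\beta)$. In all cases the dynamic is uncoupled, since player $i$ needs to know only $u^i$.

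\begin{theorem}\label{th:nash}
Fix the players and their action sets. Let $\eps>0$, $\eps_g:=\eps^2/(4n)$, and $L_g<\infty$. There is a procedure in (D1), with $P$ a symmetric polynomial, such that in every game, and for all private monitoring as in (\ref{eq:obs}), calibrated fictitious play satisfies the following almost surely.
\begin{description}
\item[(a)] The beliefs merge: $\|\tilde c_t(i)-\tilde c_t(j)\|\to0$ for all players $i,j$.

\item[(b)] The beliefs are approximate equilibria most of the time:
\[
\liminf_{T\to\infty}\frac1T\big|\{t\le T:\tilde c_t(i)\in\NE(\eps)\text{ for all }i\}\big|\ge1-\eps .
\]

\item[(c)] If the dynamic is $L_g$-smooth, then so is the play $x_t=(x^i_t)_i$, and the beliefs are nearly correct:
\[
\liminf_{T\to\infty}\frac1T\big|\{t\le T:x_t\in\NE(\eps)\text{ and }\|x_t-\tilde c_t(i)\|\le\eps\text{ for all }i\}\big|\ge1-\eps .
\]
\end{description}
\end{theorem}

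To see why this holds, imagine an outsider who sees the true actions and runs the procedure. His forecasts $c_t$ are calibrated however the players behave. Nobody hears these forecasts, but all beliefs approach them, and so in the limit everyone replies to $c_t$. If $c_t$ is not an equilibrium, then the replies depart from $c_t$ in a direction of higher payoffs. This direction is a Lipschitz function of $c_t$, and calibration does not allow errors that are systematically aligned with such a function.

\bigskip

\begin{proof}
Take an $(\eps_c,1)$-weakly calibrated procedure from Theorem \ref{th:main}, where $\eps_c$ is specified in (v). Let $c_t$ be its forecast based on the true actions. All statements below hold almost surely.

\emph{(i) Beliefs merge.} By Theorem \ref{th:main}, $\|\tilde c_t(i)-c_t\|\to0$ for each $i$. This gives (a).

\emph{(ii) Lipschitz fields.} Let $V:X\to\R^m$ have coordinates that are $\ell$-Lipschitz and bounded in absolute value by $\ell$. Each coordinate is $\ell$ times the difference of two functions in $W_1$. Moreover, $V(c_t)\cdot(a_t-x_t)$ is a bounded martingale difference sequence, and so its averages tend to $0$. Hence
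\begin{equation}\label{eq:field}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^TV(c_t)\cdot(x_t-c_t)\le2m\ell\,\eps_c .
\end{equation}

\emph{(iii) Forecasts are close to equilibrium.} Let
\[
\gap(c):=\sum_i\Big(\max_{z\in X^i}u^i(z,c^{-i})-u^i(c)\Big)
\]
be the Nikaid\^o--Isoda gap. Each $u^i$ is $\sqrt m$-Lipschitz, and so the gap is $2n\sqrt m$-Lipschitz. Let $V(c)$ have the coordinates $u^i(a^i,c^{-i})$, for all $i$ and $a^i\in A^i$. By (i), $x_t^i$ is an $(\eps_g+\mathrm o(1))$-best reply to $c_t$. Therefore
\[
V(c_t)\cdot(x_t-c_t)=\sum_i\big(u^i(x_t^i,c_t^{-i})-u^i(c_t)\big)\ge\gap(c_t)-n\eps_g-\mathrm o(1),
\]
and (\ref{eq:field}) yields
\begin{equation}\label{eq:gap}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\gap(c_t)\le\frac{\eps^2}4+2m^{3/2}\eps_c .
\end{equation}

\emph{(iv) Smooth play is close to the forecasts.} In the smooth case put $g:=(g^i)_i$, so that $x_t=g(c_t)+\mathrm o(1)$. As in Kakade and Foster (2004), calibration makes $c_t$ an approximate fixed point of $g$. Indeed, (\ref{eq:field}) with $V(c)=g(c)-c$ gives
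\begin{equation}\label{eq:close}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|x_t-c_t\|^2\le2m(L_g+1)\eps_c .
\end{equation}

\emph{(v) Choosing the accuracy.} Put $Z_t:=\gap(c_t)$ for (b), and $Z_t:=\gap(c_t)+2n\sqrt m\,\|x_t-c_t\|$ for (c). Take $\eps_c$ so small that
\[
2m^{3/2}\eps_c+2n\sqrt m\,\sqrt{2m(L_g+1)\eps_c}\le\eps^2/4 .
\]
By (\ref{eq:gap}) and (\ref{eq:close}), the upper limit of the averages of $Z_t$ is at most $\eps^2/2$. So the periods with $Z_t>\eps/2$ have upper density at most $\eps$. All other periods that are late enough belong to the set in (b), respectively (c).
\end{proof}

\noindent\textbf{Remarks.} \emph{(a) Exact equilibria.} If the players know the date, then the $\eps$ can be removed, still under private monitoring.

\begin{theorem}\label{th:exact}
Let the players form their beliefs as in Corollary \ref{c:exact}. If they play exact best replies, then in every game the average over $t\le T$ of the distance from $\tilde c_t(i)$ to the set of Nash equilibria tends to $0$ almost surely, for every $i$. If they play logit replies with $\beta=\sqrt q$ in block $q$, then this holds both for the beliefs and for the play $x_t$.
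\end{theorem}

\begin{proof}
In both cases the beliefs approach $c_t$, the calibration scores tend to $0$, and the replies are $\mathrm o(1)$-best. So step (iii) above shows that the averages of $\gap(c_t)$ tend to $0$. The gap is continuous on the compact set $X$ and vanishes exactly at the Nash equilibria, which gives the claim for the beliefs.

In the logit case apply step (iv) block by block. In block $q$ the field $V=g-\mathrm{id}$ is bounded uniformly in $q$ and is $\mathrm O(\sqrt q)$-Lipschitz. By (\ref{eq:block}), the sum of $V(c_t)\cdot(a_t-c_t)$ over that block up to time $T$ is $\mathrm O(\min\{T,T_{q+1}\}/\sqrt q)$. These bounds add up to $\mathrm o(T)$. Also $x_t=g(c_t)+\mathrm o(1)$, because $q=\mathrm O(\log t)$ while the beliefs converge at a polynomial rate. Hence the averages of $\|x_t-c_t\|^2$ tend to $0$.
\end{proof}

\emph{(b) Coordination.} In Theorem \ref{th:nash} the players share only $P$ and $\kappa$. Since $P$ is symmetric, they need not agree on how to label the actions, or the players who have equally many actions. Nor need they agree on $P$ exactly. If each uses a continuous map that is uniformly within $\delta$ of $P$, then the beliefs are eventually within $2\delta$ of $c_t$, which adds only $\mathrm O(\delta)$ to (\ref{eq:gap}) and (\ref{eq:close}). We do not claim that players who use unrelated calibrated procedures reach Nash equilibria.

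\emph{(c) Beliefs and play.} With pure best replies only the beliefs can be expected to be in equilibrium, just as in classical fictitious play; see Fudenberg and Kreps (1993). This is why part (c) of the theorem assumes smooth replies.

\emph{(d) A smooth dynamical system.} With logit replies, the continuous-time version of the dynamic is the autonomous real-analytic system
\[
\dot y^j=j\,(x-y^j)\quad(j=1,\dots,k),\qquad x=g(P(y^1,\dots,y^k)).
\]
The effect of the initial point on $y^j-Y^j$ dies out, and so Proposition \ref{p:poly} and steps (iii)--(v) apply. For suitable $\beta$ and $P$, in every game and from every initial point in $X^k$, we get $x\in\NE(\eps)$ for all but a fraction $\eps$ of the time. This is consistent with the impossibility results of Hart and Mas-Colell (2003), Milionis, Papadimitriou, Piliouras, and Spendlove (2023), Toonsi and Shamma (2023), and Soleymani, Farina, Jaillet, and Piliouras (2026). These require the equilibria to be stable, whereas our trajectories may leave them again and again for short periods.

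\emph{(e) Size.} The proof gives no useful bound on $k$ or on the degree of $P$. Theorem \ref{th:lower} shows that $k$ must grow, and weak calibration is computationally hard when the dimension is large (Hazan and Kakade 2012). How many averages are needed for a given accuracy remains open.

\appendix

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{l:ode}]
Fix $s<0$. The value $z_s(0)$ depends only on the past at time $0$. Let pasts $a^n$ converge to $a$. The corresponding $x^n$ converge to $x$ uniformly on $[s,0]$, and the corresponding solutions are uniformly bounded and uniformly Lipschitz there. Take any subsequence along which the solutions converge uniformly. Write $\Phi=\Phi_0(z,x)+\Phi_1(z,x)a$. The coefficients converge uniformly and $a^n$ converges weak$^*$, and so the limit solves the integral equation for $a$. That solution is unique, and hence $z_s(0)$ is continuous on $\mathcal A$.

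By assumption $z_s(0)$ converges uniformly on $\mathcal A$ as $s\to-\infty$, and so its limit $\xi$ is continuous. The equation commutes with time shifts, which gives $z(t)=\xi(a(t+\cdot))$. Passing to the limit in the integral equation shows that $z$ is a solution.
\end{proof}

For Theorem \ref{th:lower} we show that vanishing errors would make the error along a trajectory the increment of a potential, as in dimension one. In higher dimensions this imposes too many equations.

\bigskip

\begin{proof}[Proof of Theorem \ref{th:lower}]
Passing to the affine hull, assume that $0$ is an interior point of $C\subset\R^m$, with $m\ge2$. Suppose that for some $k$ there are continuous maps $P_r:C^k\to C$ and $\eps_r\to0$ such that $P_r$ is $(\eps_r,1)$-weakly calibrated for all $\lambda$ close enough to $1$. We study the system $\dot y^j=j(a-y^j)$ on $C^k$, with $a$ as a control. The \emph{error} of a trajectory is $\int w(P_r(y))(a-P_r(y))\,dt\in\R^m$.

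\emph{(i) Closed loops.} Suppose that a piecewise continuous control with values in $C$ drives $y$ around a closed loop in time $T$. Repeat it periodically, so that $y^j=Y^j$. Feed the procedure the actions $a_t:=a(\eta t)$, with $\eta=T/n$ and $\lambda=e^{-\eta}$. Let first the horizon and then $n$ tend to infinity. As in part (i) of the proof of Theorem \ref{th:main}, the score tends to the norm of the error of the loop, divided by $T$. So this error has norm at most $\eps_rT$ for $w\in W_1$. Every monomial $w$ is, on $C$, a linear combination of functions in $W_1$, and for it the bound is $\mathrm O(\eps_r)\,T$.

\emph{(ii) Potentials.} The functions $e^{js}$ are linearly independent. Hence there is an open ball $\Omega\subset C^k$ around $0$ in which any point can be steered to any other in time $1$, by a continuous control with values in $C$ that depends linearly on the two points. Let $V_r^w(y)$ be the error of this trajectory from $0$ to $y\in\Omega$.

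Suppose that a constant control $a\in C$ takes $y\in\Omega$ to $\hat y\in\Omega$ in time $s\le1$. Comparing the loops $0\to y\to\hat y\to0$ and $0\to\hat y\to0$ shows that the error from $y$ to $\hat y$ equals
\begin{equation}\label{eq:pot}
V_r^w(\hat y)-V_r^w(y)+\mathrm O(\eps_r).
\end{equation}
Pass to a subsequence along which, for every monomial $w$, the bounded functions $w\circ P_r$ and $V_r^w$ converge weak$^*$ on $\Omega$, say to $\overline w$ and $V^w$. Integrate (\ref{eq:pot}) in $y$ against a smooth function with compact support in $\Omega$, for small $s$. The flow of a constant control is affine, and so we may let $r\to\infty$. Then divide by $s$ and let $s\to0$. In the sense of distributions we get
\[
\sum_jj\,(a-y^j)\cdot\nabla_{y^j}V_i^w=\overline w\,a_i-\overline{wc_i}\qquad(i=1,\dots,m),
\]
where $wc_i$ is the monomial $c\mapsto w(c)c_i$. Put
\[
\mathcal X:=-\sum_jj\,y^j\cdot\nabla_{y^j},\qquad D_l^p:=\sum_jj^p\,\frac{\partial}{\partial y_l^j}.
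\]
Since $a$ ranges over a set with nonempty interior,
\begin{equation}\label{eq:pde}
D_i^1V_i^w=\overline w,\qquad D_l^1V_i^w=0\ \ (l\ne i),\qquad\mathcal XV_i^w=-\overline{wc_i}.
\end{equation}

\emph{(iii) A contradiction.} The operators $D_l^p$ commute with one another, and $D_l^{p+1}=\mathcal XD_l^p-D_l^p\mathcal X$. Thus, by (\ref{eq:pde}),
\begin{equation}\label{eq:comm}
D_l^{p+1}V_i^w=\mathcal XD_l^pV_i^w+D_l^p\,\overline{wc_i}.
\end{equation}
Suppose that $D_l^pV_i^w=0$ for all $w$ and all $l\ne i$, as is the case for $p=1$. Given $l$, choose $i\ne l$ (this is where $m\ge2$ is used). Then $D_l^p\overline w=D_i^1D_l^pV_i^w=0$ for every monomial $w$. By (\ref{eq:comm}) the supposition holds for $p+1$. So $D_l^p\overline w=0$ for all $p$, $l$, and $w$.

Now take $w\equiv1$ and $V:=V_1^w$. Then $D_1^1V=1$, while (\ref{eq:comm}) gives $D_1^pV=0$ for all $p\ge2$. But $D_1^1$ is a linear combination of $D_1^2,\dots,D_1^{k+1}$, by the Vandermonde determinant. This is a contradiction.
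\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em \itemsep 0pt}

\item Boyd, S. and L. O. Chua (1985), ``Fading Memory and the Problem of Approximating Nonlinear Operators with Volterra Series,'' \emph{IEEE Transactions on Circuits and Systems} 32, 1150--1161.

\item Brown, G. W. (1951), ``Iterative Solution of Games by Fictitious Play,'' in \emph{Activity Analysis of Production and Allocation}, Wiley, 374--376.

\item Chapman, A. C., S. A. Williamson, and N. R. Jennings (2011), ``Filtered Fictitious Play for Perturbed Observation Potential Games and Decentralised POMDPs,'' \emph{UAI}; arXiv:1202.3705.

\item Dawid, A. P. (1982), ``The Well-Calibrated Bayesian,'' \emph{Journal of the American Statistical Association} 77, 605--613.

\item Fishelson, M., N. Golowich, M. Mohri, and J. Schneider (2025), ``High-Dimensional Calibration from Swap Regret,'' \emph{NeurIPS}.

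\item Fishelson, M. and M. Mohri (2026), ``High-Dimensional Online Calibration from Harmonic Weights,'' arXiv:2610.07740.

\item Foster, D. P. and S. Hart (2018), ``Smooth Calibration, Leaky Forecasts, Finite Recall, and Nash Dynamics,'' \emph{Games and Economic Behavior} 109, 271--293; arXiv:2210.07152.

\item Foster, D. P. and S. Hart (2021), ``Forecast Hedging and Calibration,'' \emph{Journal of Political Economy} 129, 3447--3490; arXiv:2210.07169.

\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,'' \emph{Biometrika} 85, 379--390.

\item Foster, D. P. and H. P. Young (2006), ``Regret Testing: Learning to Play Nash Equilibrium without Knowing You Have an Opponent,'' \emph{Theoretical Economics} 1, 341--367.

\item Fudenberg, D. and D. M. Kreps (1993), ``Learning Mixed Equilibria,'' \emph{Games and Economic Behavior} 5, 320--367.

\item Germano, F. and G. Lugosi (2007), ``Global Nash Convergence of Foster and Young's Regret Testing,'' \emph{Games and Economic Behavior} 60, 135--154.

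\item Hart, S. and A. Mas-Colell (2003), ``Uncoupled Dynamics Do Not Lead to Nash Equilibrium,'' \emph{American Economic Review} 93, 1830--1836.

\item Hazan, E. and S. M. Kakade (2012), ``(Weak) Calibration is Computationally Hard,'' \emph{COLT}; arXiv:1202.4478.

\item Impagliazzo, R., R. Lei, T. Pitassi, and J. Sorrell (2022), ``Reproducibility in Learning,'' \emph{STOC}.

\item Kakade, S. M. and D. P. Foster (2004), ``Deterministic Calibration and Nash Equilibrium,'' \emph{COLT}; \emph{Journal of Computer and System Sciences} 74 (2008), 115--130.

\item Lindenstrauss, E. (1999), ``Mean Dimension, Small Entropy Factors and an Embedding Theorem,'' \emph{Publications Math\'ematiques de l'IH\'ES} 89, 227--262.

\item Milionis, J., C. Papadimitriou, G. Piliouras, and K. Spendlove (2023), ``An Impossibility Theorem in Game Dynamics,'' \emph{Proceedings of the National Academy of Sciences} 120.

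\item Oakes, D. (1985), ``Self-Calibrating Priors Do Not Exist,'' \emph{Journal of the American Statistical Association} 80, 339.

\item Ostrand, P. A. (1965), ``Dimension of Metric Spaces and Hilbert's Problem 13,'' \emph{Bulletin of the American Mathematical Society} 71, 619--622.

\item Peng, B. (2025), ``High Dimensional Online Calibration in Polynomial Time,'' \emph{FOCS}.

\item Shamma, J. S. and G. Arslan (2005), ``Dynamic Fictitious Play, Dynamic Gradient Play, and Distributed Convergence to Nash Equilibria,'' \emph{IEEE Transactions on Automatic Control} 50, 312--327.

\item Shapley, L. S. (1964), ``Some Topics in Two-Person Games,'' in \emph{Advances in Game Theory}, Princeton University Press, 1--28.

\item Shi, R. (2021), ``Finite Mean Dimension and Marker Property,'' preprint.

\item Soleymani, A., G. Farina, P. Jaillet, and G. Piliouras (2026), ``Homological Barriers to Stable Learning of First-Order Nash Equilibria,'' arXiv:2611.11693.

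\item Swenson, B., S. Kar, J. Xavier, and D. S. Leslie (2017), ``Robustness Properties in Fictitious-Play-Type Algorithms,'' \emph{SIAM Journal on Control and Optimization} 55; arXiv:1609.08830.

\item Toonsi, S. A. and J. S. Shamma (2023), ``Higher-Order Uncoupled Dynamics Do Not Lead to Nash Equilibrium---Except When They Do,'' arXiv:2304.04282.

\item Tsukamoto, M., M. Tsutaya, and M. Yoshinaga (2022), ``$G$-Index, Topological Dynamics and the Marker Property,'' \emph{Israel Journal of Mathematics} 251.

\item Vovk, V., A. Takemura, and G. Shafer (2005), ``Defensive Forecasting,'' \emph{AISTATS}; arXiv:cs/0505083.

\end{list}

\end{document}
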